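# Exact Metropolis–Hastings with Subsampled Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exact subsampling versions of the Metropolis–Hastings algorithm accept or reject a proposal using a small batch of the $n$ observations. In regression with $d$ covariates, the MH-SS algorithm of Prado, Nemeth and Sherlock sets its batch size through a bound that is very loose in high dimension, and it spends order $d$ operations on each member of the batch. We ask how far each of these costs can be reduced.

Our algorithm samples entries of each covariate vector and discards the observation as soon as one of three random walks returns to zero. It satisfies detailed balance exactly. For models with bounded second and third derivatives and well-balanced designs, it spends $O(1)$ expected operations per sampled observation. With a log-concave likelihood, a flat prior and $n\gg d^2$, the cost of a random-walk iteration falls from order $d+d^{7/2}/\sqrt n$ to $d+d^{5/2}/\sqrt n$, with a vanishing loss of acceptance rate.

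Conversely, we construct logistic regressions on which every exact accept–reject rule that uses the set-up of MH-SS and keeps a constant acceptance rate inspects at least order $d^{5/2}/\sqrt n$ observations per random-walk iteration. This holds when $n\gg d^2$ and $n$ is subexponential in $d$.

## 1 Introduction

Bayesian inference for regression models often relies on the Metropolis–Hastings (MH) algorithm. With $n$ observations and $d$ covariates, one evaluation of its acceptance ratio takes order $nd$ operations, which is too slow for large data sets.

Exact subsampling algorithms use a random batch of observations and still leave the posterior invariant (Maclaurin and Adams, 2014; Cornish et al., 2019; Zhang et al., 2020). The MH-SS algorithm of Prado et al. (2024) combines Taylor control variates with Poisson sampling. Its batch size is governed by a bound on the Taylor remainders, which must allow each covariate vector to be aligned with the proposed move. In high dimension almost none are. Prado et al. (2024, Appendix F) point out this looseness and state that they cannot exploit it without order $n$ work per iteration.

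We show that near-orthogonality can be exploited, by reading only a few entries of most covariate vectors. The second-order remainder is bounded by a product of three inner products. Each inner product is, after normalisation, the drift of a random walk whose steps cost one entry each. The ballot theorem gives the exact probability that such a walk avoids zero, so the walks can be used for Poisson thinning with no error. Three driftless walks all survive to time $t$ with probability of order $t^{-3/2}$, which is summable. A typical observation is therefore discarded in constant expected time.

We also prove that the *number* of observations sampled by MH-SS has the best possible order among accept–reject rules with the same set-up. This holds even though the bound that determines this number is typically loose by a factor of order $d^{3/2}$.

The table gives orders per iteration in stationarity, after set-up, when $n$ exceeds a large multiple of $d^2$. The operation counts assume dense covariates, a well-balanced design (Assumption 1), a log-concave likelihood and a flat prior. The last column refers to the logistic regressions of Theorem 3.

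| Proposal | MH-SS operations | Our operations | Observations needed at a constant acceptance rate |
|---|---|---|---|
| Random walk | $d+d^{7/2}/\sqrt n$ | $d+d^{5/2}/\sqrt n$ | $d^{5/2}/\sqrt n$ |
| Laplace approximation | $d+d^{4}/\sqrt n$ | $d+d^{3}/\sqrt n$ | $d^{3}/\sqrt n$ |

With the second proposal, successive states are nearly independent when $n\gg d^2$. Each costs $O(d^2)$ operations, the order needed to draw from the Laplace approximation itself.

Section 2 introduces the algorithm and proves that it is exact. Section 3 discusses earlier work. Section 4 states the upper and lower bounds, whose proofs are in Appendix A. Section 5 discusses their limits.

## 2 Metropolis–Hastings with ballot thinning

The target is
$$\pi(\theta)\propto p(\theta)\exp\Big\{\sum_{i=1}^n\ell_i(\theta)\Big\},\qquad \ell_i(\theta)=h_i(x_i^\top\theta),\qquad |h_i'''|\le L_i,$$
where $\theta,x_i\in\mathbb R^d$ and $h_i$ depends on the response $y_i$. Prado et al. (2024) give $L_i$ for logistic, probit, robust and softplus-Poisson regression.

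Let $g$ and $H$ be the gradient and Hessian of $\sum_i\ell_i$ at a point $\hat\theta$, and suppose that $J=-H$ is positive definite. Replacing $\theta$ by $J^{1/2}\theta$ and $x_i$ by $J^{-1/2}x_i$ makes $J=I$. We use these *standardised coordinates* unless stated otherwise.

For a current value $\theta$ and a proposal $\theta'\ne\theta$, write
$$u=\theta'-\theta,\qquad v=\theta-\hat\theta,\qquad v'=\theta'-\hat\theta .$$
Let $r_i$ be the approximation to $\ell_i(\theta')-\ell_i(\theta)$ from the second-order Taylor expansion about $\hat\theta$, and let $\Delta_i=r_i-\{\ell_i(\theta')-\ell_i(\theta)\}$. The sum $\sum_ir_i=g^\top u-(\|v'\|^2-\|v\|^2)/2$ costs $O(d)$ operations.

Let $R_i(t)$ be the remainder in the second-order expansion of $h_i(x_i^\top\hat\theta+t)$. Then $|R_i'(t)|\le L_it^2/2$ and $\Delta_i=R_i(x_i^\top v)-R_i(x_i^\top v')$. Integrating $R_i'$ and using the convexity of $t^2$ gives
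$$|\Delta_i|\le \tfrac14L_i|x_i^\top u|\{(x_i^\top v)^2+(x_i^\top v')^2\}.$$
This is a variant of Theorem 2 of Prado et al. (2024). Let $\mu_i(z)$ be the cosine of the angle between $x_i$ and $z$, taken as zero if either vanishes. Put
$$c_i=\tfrac12L_i\|x_i\|^3,\quad C=\sum_ic_i,\quad M=\tfrac12\|u\|(\|v\|^2+\|v'\|^2),\quad \beta=\frac{\|v\|^2}{\|v\|^2+\|v'\|^2}.$$
The bound becomes
$$|\Delta_i|\le c_iM\,|\mu_i(u)|\{\beta\mu_i(v)^2+(1-\beta)\mu_i(v')^2\}.\tag{1}$$

MH-SS replaces the cosines by their worst case. We simulate them. For unit vectors $a$ and $b$, draw a coordinate $j$ with probability $(a_j^2+b_j^2)/2$. Return $+1$ with probability $(a_j+b_j)^2/\{2(a_j^2+b_j^2)\}$, and $-1$ otherwise. The probability of $+1$ is $\|a+b\|^2/4$, so the output has mean $a^\top b$. We call this the *coin* for $(a,b)$, normalising the vectors first if necessary. With alias tables for the squared entries of both vectors, one toss costs $O(1)$ operations.

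**Lemma 1.** *Let $X_t$ be a sum of $t\ge1$ independent $\pm1$ variables with mean $\mu$, and let $w_t(\mu)=\mathbb P(X_1\ne0,\dots,X_t\ne0)$. Then $w_t(\mu)=\mathbb E|X_t|/t$, and*
$$\max\{|\mu|,(3t)^{-1/2}\}\le w_t(\mu)\le(\mu^2+1/t)^{1/2}.$$

The proof is in Appendix A.1. In particular, $w_t$ is even and can be evaluated in $O(t)$ operations from the binomial distribution. Set $T=\lceil d^{2/3}\rceil$ and
$$b_i=c_iM\,w_T(\mu_i(u))\big\{\beta\,w_T(\mu_i(v))^2+(1-\beta)\,w_T(\mu_i(v'))^2\big\}.\tag{2}$$
By (1) and Lemma 1, $b_i\ge|\Delta_i|$. Moreover, $b_i$ is unchanged when $\theta$ and $\theta'$ are interchanged.

We use the acceptance step of MH-SS with $b_i$ as the bound. Define
$$\phi_i=b_i+\min(0,\Delta_i),\qquad \phi_i'=b_i+\min(0,-\Delta_i).$$
Draw independent $S_i\sim\mathsf{Pois}(\phi_i)$ and accept with probability
$$1\wedge\frac{p(\theta')q(\theta|\theta')}{p(\theta)q(\theta'|\theta)}\exp\Big(\sum_ir_i\Big)\prod_{i:S_i>0}\Big(\frac{\phi_i'}{\phi_i}\Big)^{S_i},\tag{3}$$
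where $q$ is the proposal density. Let $\alpha(\theta,\theta')$ be the expectation of (3).

**Proposition 1.** *The resulting chain satisfies detailed balance with respect to $\pi$.*

*Proof.* Let $P$ and $P'$ be the product Poisson laws with means $(\phi_i)$ and $(\phi_i')$, and let $\varrho$ be the full-data MH ratio. Since $\phi_i-\phi_i'=\Delta_i$, the ratio in (3) equals $\varrho P'(S)/P(S)$. Hence
$$\alpha(\theta,\theta')=\sum_{s}\min\{P(s),\varrho P'(s)\}.\tag{4}$$
Interchanging $\theta$ and $\theta'$ interchanges $P$ and $P'$ and inverts $\varrho$. Thus $\alpha(\theta,\theta')=\varrho\,\alpha(\theta',\theta)$. ∎

### 2.1 The algorithm

The form of (2) lets us simulate the $S_i$ while computing very few of the $b_i$.

**Algorithm 1 (set-up).**

1. Find $\hat\theta$, $g$ and $H$, and standardise the covariates.
2. Build an alias table for $c_1,\dots,c_n$.
3. Store with each $x_i$ its norm and an alias table for its squared entries.

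Given $\hat\theta$, this takes $O(nd^2)$ operations, the order needed to form $H$ in the usual way, and $O(nd)$ memory.

**Algorithm 2 (one iteration).**

1. Draw $\theta'\sim q(\cdot|\theta)$.
2. Compute $M$, $\beta$ and alias tables for $u$, $v$ and $v'$. Draw $B\sim\mathsf{Pois}(CM)$.
3. Starting from $S=0$, stored sparsely, repeat the following $B$ times.
   - Draw a *candidate* $i$ with probability $c_i/C$. Set $\tilde v=v$ with probability $\beta$, and $\tilde v=v'$ otherwise.
   - Start three independent walks at zero. One uses the coin for $(x_i,u)$ and two use the coin for $(x_i,\tilde v)$. In each round, advance every walk by one step. Discard the candidate as soon as any walk returns to zero.
   - If the candidate survives $T$ rounds, read all of $x_i$ and compute $b_i$, $\phi_i$ and $\phi_i'$. Add one to $S_i$ with probability $\phi_i/b_i$.
4. Accept $\theta'$ with probability (3).

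Index $i$ occurs as a candidate a $\mathsf{Pois}(c_iM)$ number of times, independently over $i$. Each occurrence survives with probability $b_i/(c_iM)$. By Poisson thinning, the $S_i$ have the required law.

## 3 Existing exact subsampling algorithms

### 3.1 MH-SS

With second-order control variates, MH-SS draws a $\mathsf{Pois}(CM^{(2)})$ number of candidates, or uses all the data if this mean exceeds $n$. It computes full inner products for every candidate. The function $M^{(2)}$ is defined in Corollary 2 of Prado et al. (2024). Their factor $D_2$ is at least $2/3^{3/2}$, so
$$M^{(2)}\ge 2\cdot3^{-3/2}\|u\|(\|v\|^2+\|v'\|^2).$$
We compare costs through the following quantity, computed in standardised coordinates:
$$\Lambda=d^{3/2}n^{-1/2}\|u\|(\|v\|^2+\|v'\|^2).$$

**Proposition 2.** *Suppose that $|h_i''|\le K_1$ and that the constants used satisfy $L_i\ge L$. In standardised coordinates, $CM^{(2)}\ge L(3K_1)^{-3/2}\Lambda$. In any linear coordinates, if $v\sim\mathsf N(0,J^{-1})$ and $u\sim\mathsf N(0,\lambda^2J^{-1}/d)$ are independent, then*
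$$\mathbb E[CM^{(2)}]\ge\frac{\lambda L}{9K_1^{3/2}}\,\frac{d^{5/2}}{\sqrt n}.$$

*Proof.* We have
$$\sum_i\|x_i\|^3\ge n^{-1/2}\Big(\sum_i\|x_i\|^2\Big)^{3/2}\ge n^{-1/2}(\operatorname{tr}J/K_1)^{3/2}.$$
Taking $J=I$ gives the first claim. For the second, $\mathbb E\|v\|^2=\operatorname{tr}J^{-1}$. Hölder's inequality and $\mathbb E\|u\|^4\le3(\mathbb E\|u\|^2)^2$ give $\mathbb E\|u\|\ge\lambda\{\operatorname{tr}J^{-1}/(3d)\}^{1/2}$. Finally, $\operatorname{tr}J\operatorname{tr}J^{-1}\ge d^2$. ∎

**Remark 1.** Prado et al. (2024) report a batch size of order $d/\sqrt n$. Their Appendix C assumes both $\|x_i\|=\Theta(1)$ and $n\operatorname{tr}J^{-1}=O(d)$, which together conflict with $\operatorname{tr}J\operatorname{tr}J^{-1}\ge d^2$. Their experiments fit the larger exponent. For $d=30$ and $n=31{,}622$ they observe a mean batch size of $19.2$ (Appendix D.1), while $d^{5/2}/\sqrt n\approx28$ and $d/\sqrt n\approx0.17$. Our table uses the corrected exponent and charges MH-SS only order $d$ operations per candidate.

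### 3.2 Other algorithms and lower bounds

Scalable MH (Cornish et al., 2019), TunaMH (Zhang et al., 2020) and subsampled piecewise deterministic samplers (Bouchard-Côté et al., 2018; Bierkens et al., 2019) also evaluate a full linear predictor for each sampled observation. Without subsampling, Chak and Zanella (2025) obtain an approximate sample in $\tilde O(nd)$ operations for logistic regression with Gaussian design, needing only $n\gtrsim d\log d$.

Estimating inner products from sampled coordinates is an established idea (Clarkson et al., 2012; Tiwari et al., 2022). So is giving high precision to only a few terms of a sum (Andoni et al., 2011). Those methods have a positive probability of error. Random walks are used to build exact coins by Mossel and Peres (2005) and Huber (2016). Algorithm 2 needs less than an exact coin for $|\Delta_i|$. It suffices that the survival intensity dominates $|\Delta_i|$ and can be computed afterwards.

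Zhang et al. (2020, Theorem 3) bound the batch size from below for a worst-case target whose terms are constrained only by the stated bounds. That result does not address regression models, where the bounds are loose and the known Hessian constrains the unseen data. Our lower bound compares data sets that share their control variates, an idea used by Johndrow et al. (2020) in fixed dimension and for a different measure of cost.

## 4 Theoretical results

We count one operation for each step of real arithmetic, memory access, uniform random variable, and evaluation of $h_i$ or an elementary function.

**Assumption 1.** In standardised coordinates, for some $A\ge1$ and all $i$,
$$L_i\le A,\qquad \|x_i\|^2\le Ad/n,\qquad \sum_{j=1}^nx_jx_j^\top\preceq AI.$$

For logistic regression this holds, for example, if the fitted probabilities are bounded away from 0 and 1 and no leverage exceeds a constant multiple of the average.

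### 4.1 Computational cost and acceptance probability

Write $\bar\mu_i=\max\{|\mu_i(u)|,|\mu_i(v)|,|\mu_i(v')|\}$ and $\alpha_{MH}=1\wedge\varrho$.

**Theorem 1.** *Fix any design and any $\theta\ne\theta'$.*

*(a) Apart from evaluating $p$ and $q$, Steps 2–4 of Algorithm 2 have expected cost at most*
$$K_0\Big\{d+M\sum_ic_i(1+d\bar\mu_i^3)\Big\},$$
*where $K_0$ is an absolute constant. Under Assumption 1 this is at most $K_0(d+A^{5/2}\Lambda)$.*

*(b) The acceptance probability satisfies*
$$\alpha_{MH}\Big\{1-\Big(15\,dM\sum_ic_i\bar\mu_i^6\Big)^{1/2}\Big\}\le\alpha(\theta,\theta')\le\alpha_{MH}.$$

For the models of Proposition 2, under Assumption 1, $CM$ is of order $\Lambda$. The cost is then $O(1)$ per candidate for *every* pair $(\theta,\theta')$, however it is aligned with the data.

**Theorem 2.** *Suppose that Assumption 1 holds, each $h_i$ is concave, the prior is flat and $\hat\theta$ is the mode. Fix $\lambda>0$. There is $K=K(A,\lambda)$ such that the following hold in stationarity when $n\ge Kd^2$.*

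*(a) With $\theta'\sim\mathsf N(\theta,\lambda^2I/d)$, an iteration has expected cost at most $K(d+d^{5/2}/\sqrt n)$. The acceptance rate is within $K(d^2/n)^{1/4}$ of that of full-data MH.*

*(b) With $\theta'\sim\mathsf N(\hat\theta,I)$, an iteration has expected cost at most $K(d+d^3/\sqrt n)$. The law of two successive states is within $K(d^2/n)^{1/4}$ of $\pi\otimes\pi$ in total variation.*

Returning a state to the original coordinates costs $O(d^2)$. For the random walk, doing so every $d$ iterations leaves the order in (a) unchanged.

### 4.2 Optimality of the batch size

The *set-up output* consists of $\hat\theta$, $g$, $H$, all the responses and all the norms $\|x_i\|$ in the original coordinates. It determines everything that MH-SS precomputes, other than the derivatives stored with individual observations.

A *rule* receives $(\theta,\theta')$ and the set-up output. It may inspect observations adaptively, with unlimited randomisation and computation, and each inspection reveals the whole of $x_i$. It then accepts or rejects. The proposal density may depend on the set-up output but not otherwise on the data. The rule is *exact* on a family of data sets if, for each of them and all $\theta,\theta'$,
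$$\pi(\theta)q(\theta'|\theta)\alpha(\theta,\theta')=\pi(\theta')q(\theta|\theta')\alpha(\theta',\theta).\tag{5}$$

MH-SS is such a rule. Under Assumption 1, so is Algorithm 2 if its candidates are generated by thinning a uniform sample against the bound $c_i\le\frac12A^{5/2}(d/n)^{3/2}$. This changes its cost bounds only by a constant factor.

**Theorem 3.** *For each $a\in(0,1]$ there is $K=K(a)$ with the following property. Let $d\ge K$, and let $n$ be a multiple of 8 with $Kd^2\le n\le e^{d/K}$. There is a distribution on logistic regression data sets, all having the same set-up output and satisfying the hypotheses of Theorem 2 with $A=128$, for which the following holds.*

*Take any proposal density, any rule that is exact on these data sets, and any $s\ge d^{-1/4}$. Draw a data set and run one iteration in stationarity. If, with probability at least $a$, the standardised coordinates $2,\dots,d-1$ move a Euclidean distance of at least $s$, then the expected number of observations inspected is at least*
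$$\frac{s\,d^{5/2}}{K\sqrt n}.$$

For large $d$, a rule with acceptance rate at least $2a$ meets the hypothesis with $s=\lambda/2$ under the proposal in Theorem 2(a). It does so with $s=\sqrt d/2$ under the proposal in Theorem 2(b). Writing down either proposal takes $d$ operations, so both cost bounds in Theorem 2 have optimal order in this class.

The proof has two parts. If one observation is aligned with the move, exactness forces the rule to find it with a certain probability. However, reading half of the other observations gives little warning that it exists, even when the Hessian is known. The rule must therefore search for it on typical data as well.

## 5 Discussion

For well-balanced regressions, the batch size of MH-SS cannot in general be reduced by a better accept–reject rule, but the work per observation can be reduced from order $d$ to a constant. Second-order control variates matter here. First-order control variates would give two walks, whose joint survival probability has order $1/t$ and is not summable.

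The results have three main limits.

- They count operations, and we report no experiments. Vectorised inner products are much faster per entry than random access, so a gain in running time may need large $d$.
- Theorem 2 concerns acceptance rates and successive states. It does not give a spectral gap, and it does not cover $n\ll d^2$, although Proposition 1 and Theorem 1 hold for all $n$.
- Theorem 3 concerns a constructed family of data sets. It does not cover richer preprocessing, proposals that inspect the data, or chains that carry observations in their state.

## Appendix A: Proofs of theoretical results

Throughout, $K_0$ is an absolute constant that may change from line to line.

### A.1 Proof of Lemma 1

The ballot theorem (Grimmett and Stirzaker, 2001, Section 3.10) states that a fraction $|x|/t$ of the $t$-step paths from $0$ to $x$ never revisit zero. Given $X_t=x$, all these paths are equally likely. Hence $w_t(\mu)=\mathbb E|X_t|/t$.

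Jensen's inequality gives $w_t(\mu)\ge|\mu|$. The upper bound follows from $\mathbb EX_t^2=t+t(t-1)\mu^2$. Comparing coefficients of powers of $\mu$,
$$\mathbb EX_t^4=t(3t-2)+t(t-1)(6t-8)\mu^2+t(t-1)(t-2)(t-3)\mu^4\le3(\mathbb EX_t^2)^2.$$
Hölder's inequality then gives $\mathbb E|X_t|\ge(\mathbb EX_t^2)^{3/2}(\mathbb EX_t^4)^{-1/2}\ge(t/3)^{1/2}$. ∎

### A.2 Proof of Theorem 1

(a) By Lemma 1, candidate $i$ survives $t\ge1$ rounds with probability at most
$$(\bar\mu_i^2+1/t)^{3/2}\le\sqrt2\,(\bar\mu_i^3+t^{-3/2}).$$
Since $T\le d$, its expected number of rounds is at most
$$1+\sqrt2\sum_{t\ge1}t^{-3/2}+\sqrt2\,T\bar\mu_i^3\le5+\sqrt2\,d\bar\mu_i^3.$$
It survives all $T$ rounds with probability at most $\sqrt2(\bar\mu_i^3+1/d)$, and then costs a further $O(d)$. Its expected cost is therefore $O(1+d\bar\mu_i^3)$. The remaining work has expected cost $O(d+CM)$, which proves the first bound.

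Under Assumption 1, $C\le\frac12A^{5/2}d^{3/2}n^{-1/2}$. For every unit vector $e$,
$$\sum_ic_i\mu_i(e)^2=\tfrac12\sum_iL_i\|x_i\|(x_i^\top e)^2\le\tfrac12A^{5/2}(d/n)^{1/2}.$$
As $\bar\mu_i^3\le\mu_i(u)^2+\mu_i(v)^2+\mu_i(v')^2$, we obtain $M\sum_ic_i(1+d\bar\mu_i^3)\le A^{5/2}\Lambda$.

(b) Equation (4) gives
$$\alpha_{MH}\{1-\mathrm{TV}(P,P')\}\le\alpha\le\alpha_{MH},$$
as in Yuan and Wang (2024, Theorem 1). The Hellinger affinity of $P$ and $P'$ is $\exp\{-\frac12\sum_i(\sqrt{\phi_i}-\sqrt{\phi_i'})^2\}$. The squared total variation distance is at most one minus the squared affinity. Since $\max(\phi_i,\phi_i')=b_i$,
$$\mathrm{TV}(P,P')^2\le\sum_i\big(\sqrt{\phi_i}-\sqrt{\phi_i'}\big)^2\le\sum_{i:c_i>0}\Delta_i^2/b_i.$$
By (1), $|\Delta_i|\le c_iM\bar\mu_i^3$. By Lemma 1 and $T\le2d^{2/3}$, we have $b_i\ge c_iM(3T)^{-3/2}\ge c_iM/(15d)$. Substituting these bounds proves (b). ∎

### A.3 Proof of Theorem 2

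Here $K$ depends only on $A$ and $\lambda$ and may change from line to line. The rate in the next lemma is known (Katsevich, 2023), and the use of the log-Sobolev inequality follows Kasprzak et al. (2022). We give a proof under our assumptions.

**Lemma 2.** *Under the hypotheses of Theorem 2, if $n\ge Kd^2$, then $\mathbb E_\pi\|v\|^4\le Kd^2$ and $\mathrm{TV}\{\pi,\mathsf N(\hat\theta,I)\}\le Kd/\sqrt n$.*

*Proof.* Let $R(v)=\sum_iR_i(x_i^\top v)$. For $\sigma\in[0,1]$, let $\mathbb E_\sigma$ refer to the density proportional to $\exp\{-\|v\|^2/2+\sigma R(v)\}$. The case $\sigma=1$ is the posterior.

The exponent is a convex combination of two concave functions, each with a strict maximum at zero. These densities are therefore log-concave, with exponential tails uniformly in $\sigma$. In particular,
$$m(\sigma)=\max_{\|e\|=1}\mathbb E_\sigma(e^\top v)^2$$
is continuous in $\sigma$.

Borell's lemma (Borell, 1974) implies that $\mathbb Ef^4\le K_0(\mathbb Ef^2)^2$ for a linear function $f$ under any log-concave law. With Assumption 1, this gives
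$$\mathbb E_\sigma\|\nabla R\|^2\le A\sum_i\mathbb E_\sigma R_i'(x_i^\top v)^2\le\tfrac14A^3\sum_i\mathbb E_\sigma(x_i^\top v)^4\le Km(\sigma)^2d^2/n.\tag{6}$$
For a unit vector $e$, integration by parts yields $\mathbb E_\sigma(e^\top v)^2=1+\sigma\mathbb E_\sigma[(e^\top v)(e^\top\nabla R)]$. By Cauchy–Schwarz and (6),
$$m(\sigma)\le1+Km(\sigma)^{3/2}d/\sqrt n.$$
When $n/d^2$ is large enough, this excludes $m(\sigma)=2$. Since $m(0)=1$, continuity gives $m(1)<2$. Hence $\mathbb E_1\|v\|^4\le d\sum_j\mathbb E_1v_j^4\le Kd^2$.

The Gaussian log-Sobolev inequality (Gross, 1975) bounds the Kullback–Leibler divergence of $\pi$ from $\mathsf N(\hat\theta,I)$ by $\frac12\mathbb E_1\|\nabla R\|^2$. Pinsker's inequality and (6) finish the proof. ∎

Whether $v$ has its posterior law or is standard Gaussian, the moment bound gives $\mathbb E\Lambda\le Kd^{5/2}/\sqrt n$ in case (a) and $\mathbb E\Lambda\le Kd^3/\sqrt n$ in case (b). Theorem 1(a) then gives both cost bounds.

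If $v$ is standard Gaussian, the law of $(u,v,v')$ is invariant under a common rotation. Given the three norms, each direction is uniform, so $\mathbb E[\bar\mu_i^6\mid M]\le45/d^3$. Theorem 1(b), Jensen's inequality and $CM\le K\Lambda$ give
$$\mathbb E[\alpha_{MH}-\alpha]\le K(\mathbb E\Lambda)^{1/2}/d\le K(d^2/n)^{1/4}.$$
By Lemma 2, passing to the posterior changes the left side by at most $Kd/\sqrt n$. This proves (a).

In case (b), write $\hat\pi=\mathsf N(\hat\theta,I)$. The full-data acceptance rate is
$$1-\mathrm{TV}(\pi\otimes\hat\pi,\hat\pi\otimes\pi)\ge1-Kd/\sqrt n.$$
Two successive states therefore equal $(\theta,\theta')\sim\pi\otimes\hat\pi$, except with probability at most $K(d^2/n)^{1/4}$. One more use of Lemma 2 proves (b). ∎

### A.4 Proof of Theorem 3

We take $d$, $n/d^2$ and $d/\log n$ to be sufficiently large throughout. If $U$ is uniform on the unit sphere of $\mathbb R^m$, then
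$$\mathbb P\{m(U_1^2+\dots+U_l^2)\ge x\}\le2^{l/2}e^{-x/4}.\tag{7}$$
To see this, write $U=G/\|G\|$ with $G$ standard Gaussian. The variable in (7) is $\mathbb E[G_1^2+\dots+G_l^2\mid U]$. Apply Jensen's and Markov's inequalities, using $\mathbb Ee^{G_1^2/4}=\sqrt2$.

#### A.4.1 The data sets

Put $k=d-2$ and $N=n/8$. Let $\mathbb P$ be the uniform law on matrices $Z\in\mathbb R^{N\times k}$ with $Z^\top Z=NI$, and write $z_j$ for the rows. Call $Z$ *regular* if $\|z_j\|^2\le9k$ for all $j$. By (7) and a union bound, this has probability at least $1/2$. The distribution in the theorem is $\mathbb P$ conditioned on regularity.

For regular $Z$, let $\epsilon_j=(9k-\|z_j\|^2)^{1/2}$. *Group $j$* consists of the eight observations
$$x=(1,\ \xi z_j,\ \pm\xi\epsilon_j),\qquad(\xi,y)=(1,0),\ (1,0),\ (-2,0),\ (0,1),$$
where each of the four pairs is used with both signs. The squared norms $\|x\|^2=1+9k\xi^2$ do not depend on $Z$.

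Over the four pairs, $\sum\xi=\sum\xi y=0$ and the mean response is $1/4$. The gradient therefore vanishes at $\hat\theta=(-\log3,0,\dots,0)$. Since $\sum_j\epsilon_j^2=8kN$,
$$J=\tfrac3{16}\sum_ix_ix_i^\top=\rho^{-2}\operatorname{diag}(2/3,\ I_k,\ 8k),\qquad\rho^2=\frac{32}{9n}.$$
The set-up output is thus the same for all regular $Z$. Also $x^\top J^{-1}x\le\rho^2(3/2+36k)\le128d/n$, so Assumption 1 holds with $A=128$.

Write a standardised displacement as $v=(v_1,\bar v,v_d)$ with $\bar v\in\mathbb R^k$. The linear predictors in group $j$ are $\eta(v)+\xi t_\pm(v)$, where
$$\eta(v)=-\log3+\rho\sqrt{3/2}\,v_1,\qquad t_\pm(v)=\rho\big(z_j^\top\bar v\pm\epsilon_jv_d/\sqrt{8k}\big).$$

Call $v$ *typical* if $d/2\le\|\bar v\|^2\le2d$ and $|v_1|,|v_d|\le d^{1/8}$. Call $(\theta,\theta')$ *admissible* if $v$ and $v'$ are typical, $\|\bar u\|\ge s$ and $q(\theta'|\theta)q(\theta|\theta')>0$. We fix an admissible pair until Section A.4.4, and set
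$$\delta=s\,d^{5/2}n^{-3/2}/100.$$
Admissibility implies $s\le3\sqrt d$, so $\delta\le1$. For a given $Z$, write $\alpha=\alpha(\theta,\theta')$ and $\alpha'=\alpha(\theta',\theta)$. Let $\mathcal B$ and $\mathcal B'$ be the expected numbers of observations inspected for these two moves.

#### A.4.2 An aligned group must be inspected

Call $Z$ *$j$-aligned* if it is regular and
$$z_j^\top\bar u\ge\tfrac25\sqrt k\,\|\bar u\|,\qquad|z_j^\top\bar v|\ge\tfrac25\sqrt k\,\|\bar v\|.$$

**Lemma 3.** *Let $Z$ be $j$-aligned. Let $\tau$ and $\tau'$ be the probabilities that the rule inspects group $j$ in the forward and reverse moves. Then $\tau+\tau'\ge\delta\alpha\alpha'/2$.*

*Proof.* Let $Z^-$ be $Z$ with $z_j$ replaced by $-z_j$. It satisfies the same Gram constraint and is regular. With $\Psi(\eta)=\log(1+e^\eta)$, the log-likelihood under $Z$ minus that under $Z^-$ is $\sum_\pm F(\eta,t_\pm)$, where
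$$F(\eta,t)=\Psi(\eta+2t)-\Psi(\eta-2t)-2\Psi(\eta+t)+2\Psi(\eta-t).$$
Taylor expansion gives $\partial_tF=6\Psi'''(\eta)t^2+O(t^4)$ and $\partial_\eta F=O(|t|^3)$. Since $\Psi'''(-\log3)=3/32$, there is a fixed neighbourhood of $(-\log3,0)$ on which
$$\partial_tF\ge t^2/2,\qquad|\partial_\eta F|\le t^2/4.\tag{8}$$
On the segment from $v$ to $v'$, both $|t_\pm|$ and $|\eta+\log3|$ are at most $5\rho d$. This is small, so (8) applies along the segment.

We have $\epsilon_j/\sqrt{8k}<2$, $|u_1|,|u_d|\le2d^{1/8}$ and $\|\bar u\|\ge s\ge d^{-1/4}$. For large $d$, alignment therefore gives
$$t_\pm(u)\ge\rho\sqrt k\,s/3,\qquad|t_\pm(v)|\ge\rho d/5,\qquad|\eta(v')-\eta(v)|\le t_\pm(u).$$
Fix either sign and integrate along the segment. By (8), the increase in $F$ is at least
$$\frac{t(u)}4\cdot\frac{t(v)^2+t(v)t(v')+t(v')^2}3\ge\frac{t(u)\,t(v)^2}{16}.$$
The MH ratio under $Z^-$ is consequently $e^{-D}$ times that under $Z$, where
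$$D\ge\rho^3\sqrt k\,d^2s/600\ge\delta.$$

Let $\alpha_-$ and $\alpha'_-$ be the acceptance probabilities under $Z^-$. Applying (5) to both data sets gives $\alpha_-\alpha'=e^{-D}\alpha\alpha'_-$. With shared randomness, the runs on $Z$ and $Z^-$ agree until group $j$ is inspected. Hence $\alpha_-\ge\alpha-\tau$ and $\alpha_-'\le\alpha'+\tau'$, so
$$(\alpha-\tau)\alpha'\le e^{-\delta}\alpha(\alpha'+\tau').$$
It follows that $\tau+\tau'\ge(1-e^{-\delta})\alpha\alpha'\ge\delta\alpha\alpha'/2$. ∎

#### A.4.3 An aligned group is hard to detect

Choose a unit vector $e\in\mathbb R^k$ with $e^\top\bar u\ge\|\bar u\|/\sqrt2$ and $|e^\top\bar v|\ge\|\bar v\|/\sqrt2$. The bisector of $\bar u$ and one of $\pm\bar v$ has this property. Put $\zeta=Ze$. Let $\mathbb P_j$ be $\mathbb P$ conditioned on the event
$$E_j=\{\sqrt k\le\zeta_j\le\sqrt{2k}\}.$$

**Lemma 4.** *(a) Under $\mathbb P_j$, the matrix $Z$ is $j$-aligned with probability at least $1-K_0ne^{-d/K_0}$.*

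*(b) Suppose that a randomised procedure adaptively reveals a set $\mathcal I$ of $\lfloor N/2\rfloor$ rows of $Z$ and outputs $Y\in\{0,1\}$. Then*
$$\mathbb P(Y=1)\le\frac{K_0}N\sum_{j=1}^N\mathbb P_j(Y=1,\ j\notin\mathcal I)+\frac{8k^2}N.$$

*Proof.* (a) Given $\zeta_j$, the other entries of $\zeta$ are uniform on a sphere in $\mathbb R^{N-1}$ of squared radius at most $N-1$. By (7), each has square above $2k$ with probability at most $\sqrt2e^{-k/2}$.

Express $Z$ in an orthonormal basis whose first vector is $e$. Given $\zeta$, the remaining columns divided by $\sqrt N$ form a uniform orthonormal frame in $\zeta^\perp$. The component $z_i^\perp$ of row $i$ orthogonal to $e$ is therefore distributed as $(U_1,\dots,U_{k-1})$ times a constant at most $\sqrt N$, with $U$ uniform on the unit sphere of $\mathbb R^{N-1}$. For any fixed unit vector $f$, (7) gives
$$\mathbb P_j(\|z_i^\perp\|^2>7k)\le2^{k/2}e^{-7k/8},\qquad\mathbb P_j(|f^\top z_j^\perp|>\sqrt k/4)\le\sqrt2e^{-k/128}.$$
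Take $f$ parallel to $\bar u$ and to $\bar v$ in turn. Since $1/\sqrt2-1/4>2/5$, a union bound proves (a).

(b) Let $\mathcal F_r$ be generated by the procedure's randomness and the first $r$ revealed rows. Given that randomness, whether a specified sequence of rows is revealed first depends only on those rows. The conditional law of the other rows is thus invariant under left multiplication by orthogonal matrices.

Given $\mathcal F_r$, the unrevealed entries of $\zeta$ are therefore uniform on a sphere in $\mathbb R^{N-r}$. Write its squared radius as $(N-r)W_r$, so that $W_0=1$. If $\zeta_*$ is the next entry revealed, then
$$W_{r+1}-W_r=\frac{W_r-\zeta_*^2}{N-r-1},\qquad\mathbb E[\zeta_*^2\mid\mathcal F_r]=W_r,\qquad\mathbb E[\zeta_*^4\mid\mathcal F_r]\le3W_r^2.$$
Thus $W_r$ is a martingale. At $r_*=\lfloor N/2\rfloor$,
$$\mathbb EW_{r_*}^2\le(1+8/N^2)^{N/2}\le1+8/N.$$
Chebyshev's inequality gives $\mathbb P(|W_{r_*}-1|>1/k)\le8k^2/N$.

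One coordinate of a uniform point on the sphere of squared radius $mW$ in $\mathbb R^m$ has density
$$\frac{\Gamma(m/2)}{\Gamma((m-1)/2)\sqrt{\pi mW}}\Big(1-\frac{x^2}{mW}\Big)^{(m-3)/2}.$$
If $m\ge k^2$, $x^2\le2k$ and $|W-1|\le1/k$, its logarithm is $-x^2/2+O(1)$ uniformly. Apply this with $(m,W)=(N,1)$ and with $(m,W)=(N-r_*,W_{r_*})$. It shows that
$$\mathbb P(E_j\mid\mathcal F_{r_*})\ge\mathbb P(E_j)/K_0\quad\text{whenever } j\notin\mathcal I\text{ and }|W_{r_*}-1|\le1/k.$$
By Bayes' formula,
$$\mathbb P_j(Y=1,\ j\notin\mathcal I)\ge K_0^{-1}\,\mathbb P(Y=1,\ j\notin\mathcal I,\ |W_{r_*}-1|\le1/k).$$
At least $N/2$ indices lie outside $\mathcal I$, so summing over $j$ proves (b). ∎

**Lemma 5.** *For $a_0,\kappa\in(0,1]$, let $\mathcal G$ be the set of regular $Z$ for which $\alpha\alpha'\ge a_0$ and $\mathcal B+\mathcal B'\le\kappa n\delta$. Then*
$$\mathbb P(\mathcal G)\le K_0\big(\kappa/a_0+d^2/n+ne^{-d/K_0}\big).$$

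*Proof.* We may assume that $\kappa\le a_0/2048$, since otherwise the bound is trivial. Put $m=\lfloor1/(64\kappa\delta)\rfloor$, so that $m\ge1/(128\kappa\delta)$.

A *trial* runs the rule independently on the forward and reverse moves, and *succeeds* if both are accepted. Run $m$ independent trials. Set $Y=1$ if together they inspect at most $N/2$ groups and at least $a_0m/2$ of them succeed.

This can be implemented as a procedure of the type in Lemma 4(b). Give the rule the common set-up output, and reveal $z_j$ when it inspects group $j$. Stop with $Y=0$ before exceeding the limit on groups, or if the revealed rows belong to no regular matrix. Finally, reveal further rows until $|\mathcal I|=\lfloor N/2\rfloor$.

Suppose that $Z\in\mathcal G$. By Markov's inequality, the limit is exceeded with probability at most $16m\kappa\delta\le1/4$. By Chebyshev's inequality, too few trials succeed with probability at most $4/(ma_0)\le1/4$. Hence $\mathbb P(Y=1)\ge\mathbb P(\mathcal G)/2$.

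Suppose instead that $Z$ is $j$-aligned. If $\alpha\alpha'<a_0/4$, then $Y=1$ has probability at most $4/(ma_0)$, by Chebyshev's inequality. Otherwise, Lemma 3 shows that each trial inspects group $j$ with probability at least $a_0\delta/16$. All $m$ trials then miss it with probability at most $e^{-ma_0\delta/16}$. In both cases,
$$\mathbb P(Y=1,\ j\notin\mathcal I\mid Z)\le\frac{16}{ma_0\delta}\le\frac{2048\kappa}{a_0}.$$
The two parts of Lemma 4 now give the result. ∎

#### A.4.4 Completion of the proof

Let $Q$ be the law of $(Z,\theta,\theta')$ in stationarity, and let $\nu$ be the measure with density $\alpha$ relative to $Q$. Then $\nu\le Q$. By (5), $\nu$ is symmetric in $\theta$ and $\theta'$ and gives no mass to pairs with $q(\theta'|\theta)q(\theta|\theta')=0$. The hypothesis of the theorem says that $\nu(\|\bar u\|\ge s)\ge a$.

By Lemma 2, $Q$ is within $K_0d/\sqrt n$ in total variation of a law under which $v$ is standard Gaussian and $(\theta,\theta')$ is independent of $Z$. We remove three kinds of triple from $\{\|\bar u\|\ge s\}$.

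1. Those with $\alpha<a/4$ have $\nu$-mass at most $a/4$. By symmetry, so do those with $\alpha'<a/4$.
2. Those with $v$ not typical have $\nu$-mass at most $K_0(d^{-1/4}+d/\sqrt n)$, by Chebyshev's inequality. By symmetry, so do those with $v'$ not typical.
3. Take $a_0=a^2/16$. By Lemma 5, those with an admissible pair and $Z\in\mathcal G$ have $\nu$-mass at most $K_0(\kappa/a_0+d/\sqrt n+ne^{-d/K_0})$.

Choose $\kappa$ small and then $K$ large, both depending only on $a$, so that the masses in 2 and 3 total at most $a/4$. A set of $\nu$-mass at least $a/4$ remains. On it, the pair is admissible, $\alpha\alpha'\ge a_0$ and $Z\notin\mathcal G$, so $\mathcal B+\mathcal B'>\kappa n\delta$. By the symmetry of $\nu$,
$$\int\mathcal B\,\mathrm dQ\ge\int\mathcal B\,\mathrm d\nu=\frac12\int(\mathcal B+\mathcal B')\,\mathrm d\nu\ge\frac{a\kappa n\delta}8=\frac{a\kappa}{800}\cdot\frac{s\,d^{5/2}}{\sqrt n}.$$
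Enlarging $K$ if necessary proves the theorem. ∎
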